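# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR ILL-POSED BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Zemkoho showed that the original optimistic bilevel program is equivalent to a set-valued optimization problem, and derived a necessary optimality condition for the latter in terms of the coderivative of the lower-level solution map. We prove this condition from the definitions, by minimizing one explicit function and passing to one limit. No calculus rule for normal cones or coderivatives, extremal principle or multiplier theorem is invoked. The problem is finite-dimensional, with a continuously differentiable upper-level objective, a closed upper-level feasible set and a solution map with closed graph. Local boundedness of this map is not needed, and the qualification condition is required at only one optimal response of the follower. The same argument gives the multiobjective condition at responses generated by weighted sums, once a sign in its original statement is corrected.

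## 1. INTRODUCTION

Hierarchical decision problems go back to von Stackelberg's study of markets [14], and they entered mathematical programming through the work of Bracken and McGill [2]. A leader selects $x$ from a set $X\subseteq\mathbb R^n$, and a follower responds with an element of

$$S(x):=\arg\min_y\{f(x,y):\ y\in K(x)\}\subseteq\mathbb R^m. \tag{1.1}$$

The leader then pays $F(x,y)$. The program is called ill-posed when $S(x)$ can have several elements, so that $x$ need not determine this cost. A cooperative follower gives rise to the original optimistic problem

$$(\mathrm P_o)\qquad \min_{x\in X}\ \varphi_o(x):=\min_y\{F(x,y):\ y\in S(x)\}.$$

It is often replaced by the standard optimistic problem

$$(\mathrm P)\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ y\in S(x),$$

which may have additional local solutions [4]. Zemkoho [15] studied a third model, the set-valued problem

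$$(\mathrm P_s)\qquad \min_{x\in X}\ \mathcal F(x):=\{F(x,y):\ y\in S(x)\}.$$

A pair $(\bar x,\bar z)$ with $\bar x\in X$ and $\bar z\in\mathcal F(\bar x)$ is a *local Pareto optimal solution* of $(\mathrm P_s)$ if, for some neighborhood $U$ of $\bar x$,

$$F(x,y)\ge\bar z\qquad\text{for all } x\in X\cap U,\ y\in S(x). \tag{1.2}$$

It is *global* if one can take $U=\mathbb R^n$.

The paper [15] establishes that $(\mathrm P_o)$ and $(\mathrm P_s)$ are equivalent, and then proves its main theorem, a necessary optimality condition for $(\mathrm P_s)$ [15, Theorem 2.3]. That proof shows that $\mathcal F$ has closed graph and estimates its coderivative by a chain rule and a preimage rule. It then applies a multiplier theorem of Ha for set-valued optimization.

The shortest earlier route that we know avoids $\mathcal F$. One passes to a local solution of $(\mathrm P)$ and applies the intersection rule for limiting normal cones; see [15, (2.15)–(2.16)], and [5] for a special case. The work is then done by the intersection rule, which is itself derived from the extremal principle [10, Theorems 3.2 and 4.1] or by penalization [11, Chapter 6]. Among more recent works, [12] compares the three models when the inner minimum need not be attained. In [13, Theorem 3.1], a Fréchet coderivative condition is obtained at every optimistic response, but a constraint $x\in X$ remains inside the map being differentiated.

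Our aim is a complete proof that needs none of these tools. The device is not new. Minimizing the Euclidean norm of a residual plus a quadratic term is Mordukhovich's method of metric approximations [9], and it also underlies the proof of the extremal principle in [10]. Our contribution is to apply it directly to (1.2), with two copies of the leader's variable, so that the intermediate theorems drop out.

Section 2 proves the equivalence and the optimality condition. Section 3 carries the argument over to vector-valued objectives. Section 4 contains two examples, and Section 5 compares the proof with the earlier ones.

## 2. OPTIMISTIC BILEVEL OPTIMIZATION

Throughout this section, $X$ is closed and $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is continuously differentiable, as in [15]. All norms are Euclidean.

**2.1. Relationships with the set-valued model.** For completeness, we begin with the equivalence [15, Theorem 2.2]. There the minimum defining $\varphi_o$ is taken to be attained on all of $X$. We need this only at $\bar x$, and elsewhere $\varphi_o$ may be read as an infimum.

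**Theorem 2.1.** *Let $\bar x\in X$ and $\varphi_o(\bar x)\in\mathcal F(\bar x)$. Then $\bar x$ solves $(\mathrm P_o)$ locally (resp. globally) if and only if $(\bar x,\bar z)$ is a local (resp. global) Pareto optimal solution of $(\mathrm P_s)$ for some $\bar z\in\mathcal F(\bar x)$.*

*Proof.* Condition (1.2) says that $\bar z\le\varphi_o(x)$ for all $x\in X\cap U$. If this holds with $\bar z\in\mathcal F(\bar x)$, then $\varphi_o(\bar x)\le\bar z$, so $\bar x$ minimizes $\varphi_o$ on $X\cap U$. Conversely, if $\bar x$ minimizes $\varphi_o$ on $X\cap U$, take $\bar z:=\varphi_o(\bar x)$. The global case is $U=\mathbb R^n$. $\square$

**2.2. Optimality conditions.** We first recall the definitions. For a set $C\subseteq\mathbb R^d$ and $a\in C$, the Fréchet normal cone is

$$\widehat N_C(a):=\{v:\ \langle v,c-a\rangle\le o(\|c-a\|)\ \text{ as } c\to a,\ c\in C\}.$$

The limiting normal cone $N_C(a)$ consists of all limits of vectors $v_k\in\widehat N_C(a_k)$ with $a_k\in C$ and $a_k\to a$. The coderivative of $S$ at $(\bar x,\bar y)\in\operatorname{gph}S$ is

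$$D^*S(\bar x|\bar y)(y^*):=\{x^*:\ (x^*,-y^*)\in N_{\operatorname{gph}S}(\bar x,\bar y)\}.$$

If $a$ minimizes a function $\psi$ on $C$ and $\psi$ is differentiable at $a$, then

$$-\nabla\psi(a)\in\widehat N_C(a), \tag{2.1}$$

because $0\le\psi(c)-\psi(a)=\langle\nabla\psi(a),c-a\rangle+o(\|c-a\|)$ for $c\in C$. Finally, we write $s^+:=\max\{s,0\}$. The function $s\mapsto(s^+)^2$ is differentiable, with derivative $2s^+$.

**Theorem 2.2.** *Let $(\bar x,\bar z)$ be a local Pareto optimal solution of $(\mathrm P_s)$, and let $S$ have closed graph. Let $\bar y\in S(\bar x)$ be any point such that $F(\bar x,\bar y)=\bar z$ and*

$$D^*S(\bar x|\bar y)(0)\cap(-N_X(\bar x))=\{0\}. \tag{2.2}$$

*Then*

$$-\nabla_xF(\bar x,\bar y)\in D^*S(\bar x|\bar y)\big(\nabla_yF(\bar x,\bar y)\big)+N_X(\bar x). \tag{2.3}$$

The idea is to ask for the cost $\bar z-1/k$, which cannot be reached near $\bar x$. The direction in which the best attempt misses this target is the multiplier.

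*Proof.* Write $w=(x,y)$ and $\bar w=(\bar x,\bar y)$. For $k\ge1$ and $u\in\mathbb R^n$, put

$$r_k(w,u):=\Big(\big(F(w)-\bar z+\tfrac1k\big)^+,\ x-u\Big),\qquad \psi_k(w,u):=\|r_k(w,u)\|+\|w-\bar w\|^2 .$$

The function $\psi_k$ is continuous and has bounded sublevel sets. It therefore has a minimizer $(w_k,u_k)$, with $w_k=(x_k,y_k)$, on the closed set $\operatorname{gph}S\times X$. Since

$$\|x_k-u_k\|+\|w_k-\bar w\|^2\le\psi_k(w_k,u_k)\le\psi_k(\bar w,\bar x)=\tfrac1k, \tag{2.4}$$

we have $w_k\to\bar w$ and $u_k\to\bar x$.

For large $k$ we have $x_k\in U$, and then $r_k(w_k,u_k)\ne0$. Otherwise $x_k=u_k\in X$ and $F(w_k)\le\bar z-1/k$, contrary to (1.2). So we can define the unit vector

$$(\lambda_k,\eta_k):=\frac{r_k(w_k,u_k)}{\|r_k(w_k,u_k)\|}\in\mathbb R_+\times\mathbb R^n .$$

As $\|r_k\|^2$ is differentiable and positive at $(w_k,u_k)$, the function $\psi_k$ is differentiable there. Applying (2.1) in $w$ and in $u$ separately gives

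$$-\lambda_k\nabla F(w_k)-(\eta_k,0)-2(w_k-\bar w)\in\widehat N_{\operatorname{gph}S}(w_k),\qquad \eta_k\in\widehat N_X(u_k). \tag{2.5}$$

A subsequence of $(\lambda_k,\eta_k)$ converges to a unit vector $(\lambda,\eta)$ with $\lambda\ge0$. By the definitions of the limiting normal cone and the coderivative, (2.5) yields

$$-\lambda\nabla_xF(\bar w)-\eta\in D^*S(\bar x|\bar y)\big(\lambda\nabla_yF(\bar w)\big),\qquad \eta\in N_X(\bar x). \tag{2.6}$$

If $\lambda=0$, then $-\eta$ is a unit vector in the intersection (2.2), which is impossible. Hence $\lambda>0$, and dividing (2.6) by $\lambda$ gives (2.3). $\square$

Theorem 2.2 contains [15, Theorem 2.3]. That result also assumes that $S$ is locally bounded around $\bar x$. It imposes (2.2) at every $\bar y\in S(\bar x)$ with $F(\bar x,\bar y)=\bar z$, and concludes (2.3) at one of them. Such a point exists because $\bar z\in\mathcal F(\bar x)$, and Theorem 2.2 applies to it.

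The pointwise formulation can also be obtained by the route through $(\mathrm P)$, so it is the proof rather than this sharpening that we wish to record. By Theorem 2.1, the result applies equally to a local solution $\bar x$ of $(\mathrm P_o)$ at which the inner minimum is attained, with $\bar z=\varphi_o(\bar x)$.

## 3. MULTIOBJECTIVE BILEVEL OPTIMIZATION

Now let $F$ and $f$ take values in $\mathbb R^{l_1}$ and $\mathbb R^{l_2}$, respectively. As before, $X$ is closed and $F$ is continuously differentiable. In this section, $\nabla$ denotes the Jacobian, and both $<$ and $(\cdot)^+$ act componentwise.

Let $S_{wef}(x)$ be the set of weakly efficient responses, that is, of those $y\in K(x)$ for which no $y'\in K(x)$ satisfies $f(x,y')<f(x,y)$. We consider

$$\min_{x\in X}\ \mathcal F(x):=F(x,S_{wef}(x)). \tag{3.1}$$

A pair $(\bar x,\bar z)$ with $\bar x\in X$ and $\bar z\in\mathcal F(\bar x)$ is a local Pareto optimal solution if $\mathcal F(X\cap U)-\bar z$ does not meet $-\mathbb R^{l_1}_+\setminus\{0\}$ for some neighborhood $U$ of $\bar x$. The proof of Theorem 2.1 uses no property of $S$, so for $l_1=1$ it also gives [15, Theorem 3.1].

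For the optimality conditions, we first record the vector form of (2.6).

**Proposition 3.1.** *Let $C\subseteq\mathbb R^d$ be closed, let $T:\mathbb R^d\rightrightarrows\mathbb R^m$ have closed graph, and let $G:\mathbb R^d\times\mathbb R^m\to\mathbb R^l$ be continuously differentiable. Let $\bar w=(\bar a,\bar y)\in\operatorname{gph}T$ with $\bar a\in C$. Suppose that no $(a,y)\in\operatorname{gph}T$ with $a\in C$ near $\bar a$ satisfies $G(a,y)<G(\bar w)$. Then there is a unit vector $(\lambda,\eta)\in\mathbb R^l_+\times N_C(\bar a)$ such that*

$$-\nabla_aG(\bar w)^\top\lambda-\eta\in D^*T(\bar a|\bar y)\big(\nabla_yG(\bar w)^\top\lambda\big).$$

*Proof.* With $w=(a,y)$ and $e=(1,\dots,1)\in\mathbb R^l$, put

$$r_k(w,u):=\big((G(w)-G(\bar w)+e/k)^+,\ a-u\big).$$

As before, $\|r_k(w,u)\|+\|w-\bar w\|^2$ has a minimizer $(w_k,u_k)$ on $\operatorname{gph}T\times C$. The minimum is at most $\sqrt l/k$, so $w_k\to\bar w$ and $u_k\to\bar a$. For large $k$, the vector $r_k(w_k,u_k)$ is nonzero, since otherwise $a_k=u_k\in C$ and $G(w_k)<G(\bar w)$. Let $(\lambda_k,\eta_k)\in\mathbb R^l_+\times\mathbb R^d$ be its normalization. By (2.1),

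$$-\nabla G(w_k)^\top\lambda_k-(\eta_k,0)-2(w_k-\bar w)\in\widehat N_{\operatorname{gph}T}(w_k),\qquad\eta_k\in\widehat N_C(u_k).$$

It remains to pass to a convergent subsequence of $(\lambda_k,\eta_k)$. $\square$

Following [15], we introduce the weights and the scalarized solution map

$$Y:=\{\mu\in\mathbb R^{l_2}_+:\ \|\mu\|=1\},\qquad S_s(x,\mu):=\arg\min_y\{\langle\mu,f(x,y)\rangle:\ y\in K(x)\}.$$

Decreasing every component of $f$ decreases the weighted sum, so

$$S_s(x,\mu)\subseteq S_{wef}(x)\qquad\text{for all }\mu\in Y. \tag{3.2}$$

We treat $\mu$ as a further variable of the leader. This idea is used in [3], and it is analyzed in a general setting in [1].

**Theorem 3.2.** *Let $(\bar x,\bar z)$ be a local Pareto optimal solution of (3.1), and let $S_s$ have closed graph. Let $\bar\mu\in Y$ and $\bar y\in S_s(\bar x,\bar\mu)$ satisfy $F(\bar x,\bar y)=\bar z$. Write $D:=D^*S_s((\bar x,\bar\mu)|\bar y)$, and suppose that*

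$$\big[(x^*,-v)\in D(0),\ x^*\in-N_X(\bar x),\ v\in N_Y(\bar\mu)\big]\ \Longrightarrow\ x^*=0, \tag{3.3}$$

$$\big[(0,-v)\in D(0),\ v\in N_Y(\bar\mu)\big]\ \Longrightarrow\ v=0. \tag{3.4}$$

*Then there are $z^*\in\mathbb R^{l_1}_+$ with $\|z^*\|=1$ and $\bar v\in N_Y(\bar\mu)$ such that*

$$-\big(\nabla_xF(\bar x,\bar y)^\top z^*,\ \bar v\big)\in D\big(\nabla_yF(\bar x,\bar y)^\top z^*\big)+N_X(\bar x)\times\{0\}. \tag{3.5}$$

*Proof.* By (3.2) and Pareto optimality, Proposition 3.1 applies with $a=(x,\mu)$, $C=X\times Y$, $T=S_s$ and $G(x,\mu,y)=F(x,y)$. Fixing one variable at a time in the definition of $\widehat N$ and taking limits shows that $N_{X\times Y}(\bar x,\bar\mu)\subseteq N_X(\bar x)\times N_Y(\bar\mu)$. We thus obtain a unit vector $(\lambda,\xi,v)\in\mathbb R^{l_1}_+\times N_X(\bar x)\times N_Y(\bar\mu)$ with

$$-\big(\nabla_xF(\bar x,\bar y)^\top\lambda+\xi,\ v\big)\in D\big(\nabla_yF(\bar x,\bar y)^\top\lambda\big).$$

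If $\lambda=0$, then (3.3) gives $\xi=0$, and (3.4) then gives $v=0$, a contradiction. Dividing by $\|\lambda\|$ yields (3.5). $\square$

This gives [15, Theorem 3.3], with no local boundedness assumption and no estimate of the coderivative of $S_{wef}$, provided that statement is read as follows.

(a) The proof in [15] uses the identity $S_{wef}(x)=\bigcup_{\mu\in Y}S_s(x,\mu)$ without listing it as a hypothesis. It holds for convex lower-level problems, but not in general. Here it is needed only to ensure that a pair $(\bar\mu,\bar y)$ as in Theorem 3.2 exists.

(b) The statement in [15] uses an explicit set, which is identified with $N_Y(\bar\mu)$ in [15, (3.9)]. Its definition [15, (3.5)] requires $v_i\ge0$ whenever $\bar\mu_i=0$, whereas normals to $Y$ satisfy $v_i\le0$. We use $N_Y(\bar\mu)$ itself. Example 4.2 shows that this correction is necessary.

(c) The multiplier $z^*$ belongs to $\mathbb R^{l_1}$, where [15] prints $\mathbb R^{l_2}$.

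Conditions based on the lower-level frontier map, rather than on weighted sums, can be found in [6].

## 4. NUMERICAL ILLUSTRATIONS

The proofs above do not depend on this section. In the computations we use two standard facts [11]. If $g$ is smooth, $g(a)=0$ and $\nabla g(a)\neq0$, then the normal cone to $\{g\le0\}$ at $a$ is $\mathbb R_+\nabla g(a)$. The coderivative of a smooth single-valued map is its transposed Jacobian.

**Example 4.1** (unbounded solution map with two optimistic responses)**.** Let

$$X:=\,]-\infty,0],\qquad F(x,y):=y^2-y,\qquad f(x,y):=\big((y^2-y^3-x)^+\big)^2,\qquad K(x):=\mathbb R .$$

Then $S(x)=\{y:\ y^2-y^3\le x\}$ has closed graph and unbounded values. For $x\in X$, we have $S(x)\subseteq S(0)=\{0\}\cup[1,\infty[$, and $F\ge0$ on this set. Hence $(\bar x,\bar z)=(0,0)$ is Pareto optimal, with optimal responses $\bar y=0$ and $\bar y=1$. Moreover,

$$N_X(0)=\mathbb R_+,\qquad N_{\operatorname{gph}S}(0,1)=\mathbb R_+(-1,-1),\qquad N_{\operatorname{gph}S}(0,0)=\mathbb R_+(-1,0).$$

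At $\bar y=1$, we get $D^*S(0|1)(t)=\{-t\}$ for $t\ge0$. Thus (2.2) holds, and (2.3) reads $0\in\{-1\}+\mathbb R_+$. At $\bar y=0$, we get $D^*S(0|0)(0)=\mathbb R_-$ and $D^*S(0|0)(-1)=\emptyset$, so both (2.2) and (2.3) fail.

Theorem 2.2 therefore applies at $\bar y=1$, although two hypotheses of [15, Theorem 2.3] are violated. The response $\bar y=0$ shows that (2.2) cannot be omitted. $\square$

**Example 4.2** (sign of the multiplier for the weights)**.** Let

$$X:=\mathbb R^2_+,\qquad F(x,y):=(x_1+y,\ x_2+y),\qquad f(x,y):=\big(y^2,(y-1)^2\big),\qquad K(x):=[-1,2].$$

Then $S_{wef}(x)=[0,1]$. The map $S_s$ is bounded and has closed graph, and $S_s(x,\mu)=\{\mu_2/(\mu_1+\mu_2)\}$ for $\mu$ near $Y$. In particular $D(0)=\{0\}$, so the qualification conditions hold with either sign convention.

The pair $(\bar x,\bar z)=(0,0)$ is Pareto optimal, and it arises only from $\bar y=0$ and $\bar\mu=(1,0)$. There $D(t)=\{(0,(0,t))\}$ and $N_X(0)=\mathbb R^2_-$, so (3.5) is equivalent to

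$$z^*\ge0,\qquad \bar v=(0,\,-z_1^*-z_2^*).$$

As $\|z^*\|=1$, this forces $\bar v_2<0$. The requirement $\bar v_2\ge0$ of [15, (3.5)] cannot be met. $\square$

## 5. DISCUSSION

Apart from definitions and elementary differentiation, the proof of Theorem 2.2 uses only the Weierstrass theorem and the compactness of the unit sphere. It never differentiates $\mathcal F$. This removes the closedness argument for $\mathcal F$, the chain rule, the preimage rule and the set-valued multiplier theorem used in [15]. It also removes the local boundedness assumption, which served the first two of these steps.

The route through $(\mathrm P)$, when written out as in [10], has three stages. The extremal principle is proved with distance functions, projections and two auxiliary minimization problems. The intersection rule is then deduced by applying that principle to a sequence of auxiliary sets and taking a second limit. Finally, the rule is applied to $\operatorname{gph}S$ and $X\times\mathbb R^m$. Our whole proof is about as long as the first stage alone. The copy $u$ of the leader's variable replaces the projections, and putting $F$ into the residual makes the other two stages unnecessary.

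One could also argue by quadratic penalties, in the manner of McShane [7]; see [8] for a version with limiting normals. One then restricts the problem to a compact ball, shows by a cluster point argument that the minimizers converge, and rescales multipliers that may be unbounded. In our proof no ball is needed, convergence is the single inequality (2.4), and the multipliers are unit vectors from the outset. Since optimality is used only to show that the residual is nonzero, vector-valued upper-level objectives require no additional argument.
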